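# Optimal boundary control of a system of quasilinear parabolic equations with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained boundary control of reaction-diffusion systems on a bounded Lipschitz domain of any dimension. Each species has its own uniformly elliptic diffusion matrix, which is measurable in space and time and locally Lipschitz in all concentrations. The reaction and boundary terms are locally Lipschitz, quasi-positive and bounded on one side. For nonnegative continuous initial values, we show that there is exactly one bounded weak solution, that it is Lipschitz with respect to the $L^2$-norm of the control, and that an optimal control exists. No integrability of the gradient beyond $L^2$ is used. First-order conditions are derived for $C^1$ nonlinearities. For $C^2$ nonlinearities, bounded targets and a positive control cost, quadratic growth is characterized by a second-order condition. An example shows that uniqueness of the state can fail for piecewise constant initial values.

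## 1 Introduction

We investigate boundary control problems for chemical reactions in which the diffusion coefficients depend on the concentrations. Our starting point is the paper [2] by Barthel, John and Tröltzsch, which builds on work of Griesse and Volkwein [12]. There, a harmful substance $v$ in a catalyst is neutralized by a substance $u$ fed through the boundary:

$$
\begin{aligned}
u_t-k_1\Delta u+\alpha_1u&=-\gamma_1uv, &\qquad k_1\partial_\nu u+b(x,t,u)&=c,\\
v_t-k_2\Delta v+\alpha_2v&=-\gamma_2uv, & k_2\partial_\nu v+\alpha v&=0 .
\end{aligned}\tag{1}
$$

Theorem 3.6 of [2] states that (1) has a unique weak solution for every admissible control, and the analysis of the control problem rests on this result. The authors remark that the coefficients of a real catalyst vary with temperature and concentrations, but they leave this dependence aside. In a heterogeneous material, the coefficients also jump in space. We include both effects.

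Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For $u=(u_1,\dots,u_m)$ and $c=(c_1,\dots,c_m)$, we consider

$$
(P)\quad \min J(u,c):=\frac12\|D_Q^{1/2}(u-u_Q)\|_{L^2(Q)}^2+\frac12\|D_\Omega^{1/2}(u(T)-u_\Omega)\|_{L^2(\Omega)}^2+\frac{\alpha_c}2\|c\|_{L^2(\Sigma)}^2
$$

subject to

$$
(E)\quad\begin{cases}
\partial_tu_i-\operatorname{div}(K_i(x,t,u)\nabla u_i)=f_i(x,t,u)&\text{in }Q,\\
\nu\cdot K_i(x,t,u)\nabla u_i+b_i(x,t,u)=c_i&\text{on }\Sigma,\\
u_i(\cdot,0)=u_{0,i}&\text{in }\Omega
\end{cases}
$$

for $i=1,\dots,m$, and

$$c\in C_{ad}=\{c\in L^\infty(\Sigma)^m:\ c_a\le c\le c_b\text{ a.e.}\}.$$

Here $D_Q,D_\Omega$ are symmetric positive semidefinite matrices, $u_Q,u_\Omega$ are square integrable, $\alpha_c\ge0$, and $c_a\le c_b$ are bounded. An uncontrolled component is described by $c_{a,i}=c_{b,i}$.

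**Assumption (A1).** The functions $K_i,f_i,b_i$ are measurable in $(x,t)$ and Lipschitz in $u$ on bounded subsets of $\mathbb R^m$, uniformly in $(x,t)$. The functions $f(\cdot,\cdot,0)$ and $b(\cdot,\cdot,0)$ are bounded. The matrices $K_i$ are symmetric, with eigenvalues in $[\kappa^{-1},\kappa]$ for some $\kappa\ge1$.

**Assumption (A2).** The initial value $u_0\in C(\overline\Omega)^m$ is nonnegative. There is a nondecreasing function $\Phi\ge0$ such that, for all $u\in[0,\infty)^m$ and all $i$,

$$
f_i\ge0\ \text{ and }\ b_i\le c_{a,i}\quad\text{if }u_i=0,\qquad\quad
\max\{f_i,-b_i\}\le\Phi(u_1+\dots+u_{i-1})(1+u_i).
$$

System (1) satisfies (A1) and (A2) under the hypotheses of [2], with the nonnegative initial values that the proof there requires. We need neither monotonicity nor coercivity of $b$.

Our main result is Theorem 3.3. Under (A1) and (A2), system $(E)$ has exactly one bounded weak solution, and the control-to-state map is Lipschitz from $C_{ad}\subset L^2(\Sigma)^m$ into $W(0,T)^m$. Continuity of $u_0$ cannot be weakened to boundedness (Theorem 3.11).

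We then obtain an optimal control and, for $C^1$ nonlinearities, first-order conditions. For $C^2$ nonlinearities, bounded targets and $\alpha_c>0$, positivity of the second variation on the critical cone is equivalent to quadratic growth (Theorem 3.10). We do not treat sufficiency for $\alpha_c=0$ or for unbounded targets.

Let us relate this to earlier work. The difference of two solutions $u,\tilde u$ is driven by the flux $(K(\tilde u)-K(u))\nabla u$, and the usual way to estimate it is to prove $\nabla u(t)\in L^s(\Omega)$ with $s>N$. Smooth domains and coefficients provide this in the work of Amann [1], of Bothe and Rolland [4] on reversible reactions, and of Casas and Chrysafinos [5] on the control of one equation. Bonifacius and Neitzel [3] and Hoppe and Neitzel [13] derive second-order conditions for one equation with rough coefficients. They assume that the elliptic operator is an isomorphism from $W^{1,s}$ onto $W^{-1,s}$ for some $s>N$. For $N\ge3$, this fails for general measurable coefficients, by the example of Meyers [17]. The recent paper of Casas, Chrysafinos and Mateos [6] treats boundary control of systems with state constraints and other kinetics, but with constant diffusion coefficients and $N\le3$.

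The closest result on the state equation is due to Griepentrog and Recke [11]. They prove local existence, uniqueness and smooth dependence for diagonal systems with nonsmooth data in any dimension. They work in Sobolev–Morrey spaces, whose elements are Hölder continuous up to the initial time. For initial values that fit this setting, our uniqueness statement overlaps with theirs. Their setting does not cover merely continuous initial values, and its estimates are not in the $L^2$-norm of the control. To our knowledge, uniqueness for such initial values, the $L^2$-Lipschitz estimate and the second-order conditions are new in the generality of (A1).

Our main tool is that the gradient of a continuous solution is a compact multiplier from $W(0,T)$ into $L^2(Q)$. The test function behind this is classical for elliptic equations, see Ladyzhenskaya and Ural'tseva [15, Chapter 4]. We use it in a parabolic form in which the time derivative of the multiplied function is measured only in the dual norm. The final step of the second-order analysis follows Casas and Tröltzsch [7, 8].

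Section 2 is devoted to linear equations. Section 3 treats the state equation and the optimality conditions, and it ends with two examples.

## 2 The linear problem

### 2.1 Notation and known estimates

We omit the exponent $m$ in spaces of vector-valued functions. Let $V=H^1(\Omega)$. For an interval $I=(t_1,t_2)\subset(0,T)$, put $Q_I=\Omega\times I$, $\Sigma_I=\Gamma\times I$ and

$$W(I)=\{\varphi\in L^2(I;V):\varphi_t\in L^2(I;V^*)\}.$$

We write $W=W(0,T)$ and $Y=W\cap C(\overline Q)$. The embedding of $W$ into $L^2(Q)$ and the trace map into $L^2(\Sigma)$ are compact.

Let $V_I$ be the space $V$ with the norm given by $\|v\|_{V_I}^2=\|\nabla v\|_{L^2(\Omega)}^2+|I|^{-1}\|v\|_{L^2(\Omega)}^2$. On $W(I)$ we use

$$
\|\varphi\|_I^2=\max_{t\in\overline I}\|\varphi(t)\|_{L^2(\Omega)}^2+\int_I\big(\|\nabla\varphi\|_{L^2(\Omega)}^2+\|\varphi_t\|_{V_I^*}^2\big)\,dt .
$$

This norm is equivalent to the usual one, increases with $I$, and is invariant under time reversal. Constants $C$ never depend on $I$. We have $\|\varphi\|_{L^2(I;V_I)}\le\|\varphi\|_I$, and the multiplicative trace inequality gives $\|v\|_{L^2(\Gamma)}\le C|I|^{1/4}\|v\|_{V_I}$. Hence

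$$
\|\varphi\|_{L^2(Q_I)}\le|I|^{1/2}\|\varphi\|_I,\qquad\|\varphi\|_{L^2(\Sigma_I)}\le C|I|^{1/4}\|\varphi\|_I.\tag{2}
$$

We consider weak solutions $y\in W(I)$ of

$$
(L)\qquad y_t-\operatorname{div}(A\nabla y+H)=F\ \text{ in }Q_I,\qquad(A\nabla y+H)\nu=G\ \text{ on }\Sigma_I,
$$

with square integrable $H,F,G$. Here $A(x,t)$ is a measurable family of linear maps of $\mathbb R^{m\times N}$ with

$$
A\xi:\xi\ge\kappa^{-1}|\xi|^2,\qquad|A\xi|\le\kappa|\xi|.\tag{3}
$$

By the *scalar case* we mean $m=1$ with symmetric $A$. For each initial value in $L^2(\Omega)$ there is a unique solution. Testing with $y$ gives

$$
\|y\|_I\le C\big(\|y(t_1)\|_{L^2(\Omega)}+\|H\|_{L^2(Q_I)}+|I|^{1/2}\|F\|_{L^2(Q_I)}+|I|^{1/4}\|G\|_{L^2(\Sigma_I)}\big).\tag{4}
$$

A *cell of radius $r$ in $I$* is a set $Z=(B_r(x_0)\cap\overline\Omega)\times I'$, where $x_0\in\overline\Omega$ and $I'\subset I$ is an interval of length $r^2$. For $I'=(t_0-r^2,t_0)$, we denote it by $Z_r=Z_r(x_0,t_0)$. We use two known results.

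**Theorem 2.1.** *There are $C_1>0$ and $\beta\in(0,\frac12]$, depending only on $\Omega,T,\kappa$, such that every scalar solution of $(L)$ with $H=F=G=0$ has the following properties.*

*(a) If $y(t_1)\ge0$, then*

$$0\le y(x,t)\le C_1(t-t_1)^{-N/2}\int_\Omega \exp\Big(-\frac{|x-\xi|^2}{C_1(t-t_1)}\Big)\,y(\xi,t_1)\,d\xi .$$

*(b) If $Z_R$ is a cell in $I$ and $0<r\le R$, then $\operatorname{osc}_{Z_r}y\le C_1(r/R)^{2\beta}\operatorname{osc}_{Z_R}y$.*

Part (a) is the Gaussian bound for nonautonomous Neumann problems, see Daners [9]. Part (b) is the De Giorgi–Nash estimate [14, Chapter III, §10]. Near $\Gamma$, it reduces to the interior estimate by flattening the Lipschitz graph, which preserves volume, and by even reflection.

### 2.2 Boundedness and continuity

The two lemmas of this subsection are of a known type, cf. [16]. We prove them because we need scale-invariant constants. Taking suprema over all cells in $I$, we define

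$$
[F,G]_I=\sup_Z\ r^{-N}\Big(\frac{\sqrt{|I|}}r\Big)^{\beta}\Big(\iint_{Z\cap Q}|F|+\iint_{Z\cap\Sigma}|G|\Big),\qquad
[\nabla y]_I^2=\sup_Z\ r^{-N}\iint_Z|\nabla y|^2 .
$$

For bounded data,

$$
[F,G]_I\le C|I|^{1/2}\big(\|F\|_{L^\infty}+\|G\|_{L^\infty}\big).\tag{5}
$$

**Lemma 2.2.** *In the scalar case with $H=0$, we have*

$$y\le\|y(t_1)^+\|_{L^\infty(\Omega)}+C[F^+,G^+]_I\quad\text{a.e. in }Q_I .$$

*Proof.* Fix $t_0\in I$ and a nonnegative $\psi\in L^2(\Omega)$ with integral $1$. Let $\zeta$ solve the homogeneous backward problem with $\zeta(t_0)=\psi$. Then $\zeta\ge0$, $\int_\Omega\zeta(t)=1$, and

$$
\int_\Omega y(t_0)\psi=\int_\Omega y(t_1)\zeta(t_1)+\int_{t_1}^{t_0}\Big(\int_\Omega F\zeta+\int_\Gamma G\zeta\Big)dt .
$$

We estimate $\zeta$ and its trace by Theorem 2.1(a). Let $r=2^{-k}\sqrt{|I|}$ with $k\ge0$. On the slab $r^2/4<t_0-t\le r^2$, the kernel is at most $Cr^{-N}\exp(-|x-\xi|^2/(C_1r^2))$.

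Cover the slab by cells of radius $r$ with $r$-separated centers. The maxima of the exponential factor over these cells have a sum bounded independently of $r$ and $\xi$. Hence the slab contributes at most $C2^{-k\beta}[F^+,G^+]_I$. Summation over $k$ proves the claim. □

**Lemma 2.3.** *In the scalar case, let $I=(0,T)$, $H=0$, $|F|,|G|\le M$ and $y(0)=y_0\in C(\overline\Omega)$. Then $y$ belongs to a compact subset of $C(\overline Q)$ that depends only on $\Omega,T,\kappa,M,y_0$. Moreover,*

$$
\operatorname{osc}_{Z_r}y\le C(r/R)^{\beta}\big(\operatorname{osc}_{Z_R}y+MR\big)\qquad\text{for }0<r\le R\le\sqrt{t_0}.\tag{6}
$$

*Proof.* Lemma 2.2 and (5), applied to $\pm y$, show that $y$ is bounded. Put $R'=\sqrt{rR}$. On $(t_0-R'^2,t_0)$, the function $y$ differs by at most $CMR'$ from the homogeneous solution with the same initial value. Theorem 2.1(b) therefore gives

$$\operatorname{osc}_{Z_r}y\le C(r/R')^{2\beta}\operatorname{osc}_{Z_{R'}}y+CMR',$$

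which implies (6).

Next, fix $x$ and apply Theorem 2.1(a) to the positive and negative parts of $y_0-y_0(x)$. Together with Lemma 2.2, this yields

$$
|y(x,t)-y_0(x)|\le CM\sqrt t+C_1t^{-N/2}\int_\Omega e^{-|x-\xi|^2/(C_1t)}|y_0(\xi)-y_0(x)|\,d\xi .
$$

The right-hand side tends to zero uniformly in $x$ as $t\to0$. With (6), we obtain a modulus of continuity on $\overline Q$ that depends only on the stated quantities. The Arzelà–Ascoli theorem completes the proof. □

### 2.3 The gradient as a multiplier

**Lemma 2.4.** *Let $w\in W(I)$ solve $(L)$ and let $\varphi\in C^1(\overline{Q_I})$ be real-valued. Suppose that $w$ and its trace are bounded in modulus by $\delta$ on the support of $\varphi$. Then, with $C=C(\kappa)$,*

$$
\iint_{Q_I}\varphi^2|\nabla w|^2\le C\Big(\delta^2\|\varphi\|_I^2+\iint_{Q_I}\varphi^2\big(|H|^2+\delta|F|\big)+\delta\iint_{\Sigma_I}\varphi^2|G|\Big).
$$

*Proof.* Put $X=\|\varphi\nabla w\|_{L^2(Q_I)}$ and test $(L)$ with $w\varphi^2$. The time derivative gives

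$$
\int_I\langle w_t,w\varphi^2\rangle\,dt=\frac12\Big[\int_\Omega|w|^2\varphi^2\Big]_{t_1}^{t_2}-\int_I\langle\varphi_t,|w|^2\varphi\rangle\,dt .
$$

Since $\||w|^2\varphi\|_{L^2(I;V_I)}\le\delta^2\|\varphi\|_I+2\delta X$, this expression is at least $-\frac32\delta^2\|\varphi\|_I^2-2\delta\|\varphi\|_IX$. By (3), we obtain

$$
\begin{aligned}
\kappa^{-1}X^2\le{}&\tfrac32\delta^2\|\varphi\|_I^2+(2+2\kappa)\delta\|\varphi\|_IX+\|\varphi H\|_{L^2(Q_I)}\big(X+2\delta\|\varphi\|_I\big)\\
&+\delta\iint_{Q_I}\varphi^2|F|+\delta\iint_{\Sigma_I}\varphi^2|G| .
\end{aligned}
$$

Young's inequality gives the result. □

**Lemma 2.5.** *Let $y\in Y$ solve $(L)$ on $(0,T)$ with $H=0$ and $|F|,|G|\le M$, and put $g=|\nabla y|$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$
\|g\varphi\|_{L^2(Q_I)}\le\varepsilon\|\varphi\|_I+C_\varepsilon\|\varphi\|_{L^2(Q_I)}\qquad\text{for all $I$ and all }\varphi\in W(I).\tag{7}
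$$

*For fixed $\kappa$ and $M$, the same $C_\varepsilon$ serves for all such $y$ in a compact subset of $C(\overline Q)$. The map $\varphi\mapsto g\varphi$ is compact from $W$ into $L^2(Q)$.*

*Proof.* Given $\delta>0$, choose a polynomial $y^\delta$ with $|y-y^\delta|\le\delta$ on $\overline Q$. For $y$ in a compact set, finitely many polynomials suffice. The function $w=y-y^\delta$ solves $(L)$ with the data $A\nabla y^\delta$, $F-y^\delta_t$ and $G$. Lemma 2.4 and (2) give

$$
\|g\varphi\|_{L^2(Q_I)}^2\le C(\delta^2+\delta M)\|\varphi\|_I^2+C_\delta\|\varphi\|_{L^2(Q_I)}^2
$$

for $\varphi\in C^1(\overline{Q_I})$. Density and Fatou's lemma extend this to $W(I)$, and (7) follows for small $\delta$. Compactness follows from (7) and the compact embedding $W\subset L^2(Q)$. □

**Lemma 2.6.** *Let $g$ satisfy (7), and let $z\in W$ solve $(L)$ on $(0,T)$ with*

$$|H|\le Lg|z|+H_0,\qquad|F|\le L|z|+F_0,\qquad|G|\le L|z|+G_0 .$$

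*Then, for $0<\tau\le T$,*

$$
\|z\|_{(0,\tau)}\le C\big(\|z(0)\|_{L^2(\Omega)}+\|H_0\|_{L^2(Q)}+\|F_0\|_{L^2(Q)}+\tau^{1/4}\|G_0\|_{L^2(\Sigma)}\big),
$$

*where $C$ depends only on $\Omega,T,\kappa,L$ and the constants in (7).*

*Proof.* Denote the bracket by $D(\tau)$. Combine (4) with (7) and the inequality $\|v\|_{L^2(\Gamma)}\le\varepsilon\|\nabla v\|_{L^2(\Omega)}+C_\varepsilon\|v\|_{L^2(\Omega)}$. After absorbing the terms with $\varepsilon$, we have

$$
\|z(\tau)\|_{L^2(\Omega)}^2\le\|z\|_{(0,\tau)}^2\le CD(\tau)^2+C\int_0^\tau\|z(t)\|_{L^2(\Omega)}^2\,dt .
$$

Since $D$ is nondecreasing, Gronwall's lemma applies. □

The last lemma of this section is needed only for the second-order conditions.

**Lemma 2.7.** *(a) Every bounded scalar solution of $(L)$ with $H=0$ satisfies*

$$[\nabla y]_I\le C\big(\|y\|_{L^\infty(Q_I)}+[F,G]_I\big).$$

*(b) For $y$ as in Lemma 2.3, there is a nondecreasing function $\eta$ with $\eta(0+)=0$ and the following property. If $I=(t_1,t_2)$ and $|I|\le t_1$, then every cell $Z$ of radius $r$ in $I$ satisfies*

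$$r^{-N}\iint_Z|\nabla y|^2\le\eta(|I|)^2\big(r/\sqrt{|I|}\big)^{2\beta}.$$

*Proof.* Let $Z=(B_r(x_0)\cap\overline\Omega)\times I'$. Take a cutoff $\varphi=\varphi(x)$ that equals $1$ on $B_r(x_0)$, is supported in $B_{2r}(x_0)$, and has $|\nabla\varphi|\le C/r$. Then $\|\varphi\|_{I'}^2\le Cr^N$. The set $Z'=(B_{2r}(x_0)\cap\overline\Omega)\times I'$ is covered by a bounded number of cells of radius $r$. Hence Lemma 2.4 on $I'$, with $w=y$, gives (a).

For (b), take $w=y-y(x_0,t_0)$ with $t_0=\sup I'$, and let $\delta=\operatorname{osc}_{Z'}y$. Lemma 2.4 gives

$$r^{-N}\iint_Z|\nabla y|^2\le C(\delta^2+M^2r^2).$$

Put $R=\sqrt{|I|}\le\sqrt{t_0}$. Let $\omega(R)$ be the largest oscillation of $y$ on a subset of $\overline Q$ with spatial diameter at most $4R$ and duration at most $R^2$. Then

$$\delta\le C(r/R)^\beta(\omega(R)+MR).$$

This follows from (6) if $2r\le R$ and is obvious otherwise. Since $\omega(0+)=0$, the claim follows. □

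## 3 The problem with nonlinear diffusion and boundary conditions

### 3.1 Well-posedness of the state equation

We suppress $(x,t)$ and write $K(u)\nabla u$ for the matrix with rows $K_i(u)\nabla u_i$.

**Definition 3.1.** A function $u\in W\cap L^\infty(Q)$ is a *weak solution* of $(E)$ if $u(0)=u_0$ and

$$
\int_0^T\langle u_t,\varphi\rangle\,dt+\iint_Q\big(K(u)\nabla u:\nabla\varphi-f(u)\cdot\varphi\big)+\iint_\Sigma(b(u)-c)\cdot\varphi=0
$$

for all $\varphi\in L^2(0,T;V)$.

We begin with a stability theorem that also allows cross-diffusion. It is a weak-strong uniqueness result in which the strong solution only has to be continuous. For such results based on an entropy structure instead of (3), see [10].

**Theorem 3.2.** *Assume (A1), where $K(x,t,u)$ may be any linear map of $\mathbb R^{m\times N}$ satisfying (3) and the Lipschitz condition. Let $u\in Y$ be a weak solution for $c\in L^\infty(\Sigma)$. Let $\tilde u$ be a weak solution for $\tilde c\in L^2(\Sigma)$ and an initial value $\tilde u_0$. Then*

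$$
\|\tilde u-u\|_{(0,\tau)}\le C\big(\|\tilde u_0-u_0\|_{L^2(\Omega)}+\tau^{1/4}\|\tilde c-c\|_{L^2(\Sigma)}\big),\qquad0<\tau\le T.\tag{8}
$$

*The constant depends on $\tilde u$ only through a bound for $\|\tilde u\|_{L^\infty(Q)}$.*

*Proof.* By Lemma 2.5, $g=|\nabla u|$ satisfies (7). The difference $z=\tilde u-u$ solves $(L)$ with

$$
A=K(\tilde u),\quad H=(K(\tilde u)-K(u))\nabla u,\quad F=f(\tilde u)-f(u),\quad G=\tilde c-c-b(\tilde u)+b(u).
$$

Lemma 2.6 applies with $H_0=F_0=0$ and $G_0=|\tilde c-c|$. □

From now on, $K$ is diagonal as in $(E)$, and (A1) and (A2) are in force.

**Theorem 3.3.** *For every $c\in C_{ad}$, system $(E)$ has exactly one weak solution $u=S(c)$. It is nonnegative and belongs to $Y$. The set $S(C_{ad})$ is bounded in $W$ and relatively compact in $C(\overline Q)$. There is $C$ such that*

$$
\|S(\tilde c)-S(c)\|_{(0,\tau)}\le C\tau^{1/4}\|\tilde c-c\|_{L^2(\Sigma)}\qquad\text{for all }c,\tilde c\in C_{ad},\ 0<\tau\le T.\tag{9}
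$$

*If $c_n\in C_{ad}$ and $c_n\rightharpoonup c$ in $L^2(\Sigma)$, then $S(c_n)\to S(c)$ in $C(\overline Q)$.*

*Proof.* (i) *A truncated problem.* Let $\Pi$ be the projection onto $[0,M]^m$, where $M$ is fixed below. For $w\in C(\overline Q)$, let $u$ solve the $m$ scalar linear problems obtained from $(E)$ by evaluating $K,f,b$ at $\Pi w$.

By Lemma 2.3 and (4), $u$ lies in a compact subset of $C(\overline Q)$ and in a bounded subset of $W$. Both sets are independent of $w$ and of $c\in C_{ad}$. If $w_n\to w$ uniformly, then the coefficients converge uniformly, and every limit point of the solutions solves the linear problem for $w$. Thus $w\mapsto u$ is continuous, and Schauder's theorem gives a fixed point $u\in Y$.

(ii) *Removal of the truncation.* Where $u_i<0$, we have $(\Pi u)_i=0$. There, (A2) gives $f_i(\Pi u)\ge0$ and $c_i-b_i(\Pi u)\ge0$. Testing with the negative part of $u_i$ shows that $u_i\ge0$.

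Suppose that $u_l\le M_l$ for $l<i$, with constants independent of $M$ and $c$. Put $\Phi_i=\Phi(M_1+\dots+M_{i-1})$. Since $\Pi u\le u$, Lemma 2.2 and (5) yield

$$
\|u_i\|_{L^\infty(Q_I)}\le\|u_i(t_1)\|_{L^\infty(\Omega)}+C|I|^{1/2}\big(\Phi_i(1+\|u_i\|_{L^\infty(Q_I)})+\|c_b\|_{L^\infty(\Sigma)}\big).
$$

Here $C$ depends only on $\Omega,T,\kappa$. Covering $(0,T)$ by finitely many intervals with $C|I|^{1/2}\Phi_i\le\frac12$, we obtain a bound $u_i\le M_i$ independent of $M$ and $c$. By induction, this holds for all $i$. For $M=\max_iM_i$, we have $\Pi u=u$, so $u$ solves $(E)$.

(iii) *Uniqueness and dependence on the control.* Theorem 3.2 gives uniqueness and (9). The constant is uniform because the states lie in one compact subset of $C(\overline Q)$, see Lemma 2.5.

If $c_n\rightharpoonup c$, then every subsequence of $S(c_n)$ has a further subsequence that converges uniformly and weakly in $W$. Its limit solves $(E)$ for $c$ and hence equals $S(c)$. □

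We denote the reduced functional by $j(c)=J(S(c),c)$.

**Theorem 3.4.** *Problem $(P)$ has an optimal control.*

*Proof.* The set $C_{ad}$ is weakly sequentially compact in $L^2(\Sigma)$. By Theorem 3.3, $j$ is weakly sequentially lower semicontinuous on it. □

### 3.2 Necessary and sufficient optimality conditions

**Assumption (A3).** For almost all $(x,t)$, the functions $K,f,b$ are of class $C^1$ in $u$.

Fix $\bar c\in C_{ad}$ and $\bar u=S(\bar c)$. Define $Bz=(K_u(\bar u)z)\nabla\bar u$ for $z\in\mathbb R^m$, so that $|B|\le C|\nabla\bar u|$. On $W_0=\{z\in W:z(0)=0\}$, we introduce the linearized operator

$$
\langle\Lambda z,\varphi\rangle=\int_0^T\langle z_t,\varphi\rangle\,dt+\iint_Q\big((K(\bar u)\nabla z+Bz):\nabla\varphi-f_u(\bar u)z\cdot\varphi\big)+\iint_\Sigma b_u(\bar u)z\cdot\varphi .
$$

**Lemma 3.5.** *The operator $\Lambda:W_0\to L^2(0,T;V^*)$ is an isomorphism. This remains true, with a uniform bound for the inverse, if $B$ is multiplied by a measurable function with values in $[0,1]$.*

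*Proof.* The operator is bounded by (7). Multiply the terms containing $B,f_u,b_u$ by $\theta\in[0,1]$. Every element of $L^2(0,T;V^*)$ can be represented by square integrable data $H$ and $F$ in $(L)$. Hence Lemma 2.6 gives an a priori estimate that is uniform in $\theta$ and in the factor multiplying $B$. For $\theta=0$, the operator is invertible, and the method of continuity applies. □

For $h\in L^2(\Sigma)$, let $z_h\in W_0$ be defined by $\langle\Lambda z_h,\varphi\rangle=\iint_\Sigma h\cdot\varphi$ for all $\varphi$. By Lemma 2.6,

$$\|z_h\|_{(0,\tau)}\le C\tau^{1/4}\|h\|_{L^2(\Sigma)}.\tag{10}$$

The *adjoint state* is the unique $p\in L^2(0,T;V)$ with

$$
\langle\Lambda z,p\rangle=\iint_QD_Q(\bar u-u_Q)\cdot z+\int_\Omega D_\Omega(\bar u(T)-u_\Omega)\cdot z(T)\qquad\text{for all }z\in W_0.\tag{11}
$$

With $B^*$ denoting the transpose of $B$, this is the weak form of

$$
\begin{aligned}
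-p_t-\operatorname{div}(K(\bar u)\nabla p)&=-B^*\nabla p+f_u(\bar u)^\top p+D_Q(\bar u-u_Q)&&\text{in }Q,\\
(K(\bar u)\nabla p)\nu&=-b_u(\bar u)^\top p&&\text{on }\Sigma,\\
p(T)&=D_\Omega(\bar u(T)-u_\Omega)&&\text{in }\Omega .
\end{aligned}\tag{12}
$$

We put $d=p|_\Sigma+\alpha_c\bar c$. The following differentiability property is all that we need of $S$.

**Lemma 3.6.** *Assume (A3). Let $c_n\in C_{ad}$ and $\rho_n>0$ with $\rho_n\to0$, and suppose that $h_n=(c_n-\bar c)/\rho_n\rightharpoonup h$ in $L^2(\Sigma)$. Put $u_n=S(c_n)$ and $z_n=(u_n-\bar u)/\rho_n$. Then $z_n\rightharpoonup z_h$ in $W$, and*

$$
\nabla z_n\to\nabla z_h,\quad z_n|\nabla\bar u|\to z_h|\nabla\bar u|\quad\text{in }L^2(Q),\qquad z_n(T)\to z_h(T)\quad\text{in }L^2(\Omega).
$$

*Proof.* By Theorem 3.3, $u_n\to\bar u$ uniformly and $(z_n)$ is bounded in $W$. Let $z$ be the weak limit of a subsequence. Along it, $z_n\to z$ in $L^2(Q)$ and $L^2(\Sigma)$. By Lemma 2.5, also $z_n|\nabla\bar u|\to z|\nabla\bar u|$ in $L^2(Q)$.

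Put $K_u^n=\int_0^1K_u(\bar u+s(u_n-\bar u))\,ds$, and define $f_u^n,b_u^n$ in the same way. These functions are uniformly bounded and converge a.e. to the derivatives at $\bar u$. The function $z_n$ solves $(L)$ with

$$A=K(u_n),\quad H=(K_u^nz_n)\nabla\bar u,\quad F=f_u^nz_n,\quad G=h_n-b_u^nz_n .$$

Passing to the limit gives $z=z_h$. In particular, the whole sequence converges.

The difference $z_n-z$ solves $(L)$ with $A=K(u_n)$, zero initial value, and

$$H_n=(K(u_n)-K(\bar u))\nabla z+(K_u^nz_n-K_u(\bar u)z)\nabla\bar u .$$

We have $H_n\to0$ in $L^2(Q)$, and the other two data are bounded in $L^2$. Test with $z_n-z$, which tends to zero in $L^2(Q)$ and $L^2(\Sigma)$. This gives the remaining two limits. □

We call $\bar c$ *locally optimal* if it minimizes $j$ on the intersection of $C_{ad}$ with an $L^\infty(\Sigma)$-neighborhood of $\bar c$.

**Theorem 3.7.** *Assume (A3). Every locally optimal control $\bar c$ satisfies*

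$$\iint_\Sigma(p+\alpha_c\bar c)\cdot(c-\bar c)\ge0\qquad\text{for all }c\in C_{ad}.\tag{13}$$

*If $\alpha_c>0$, then $\bar c$ is the pointwise projection of $-p/\alpha_c$ onto $[c_a,c_b]$.*

*Proof.* Apply Lemma 3.6 to $c_n=\bar c+(c-\bar c)/n$, and use (11) with $z=z_{c-\bar c}$. It follows that $n(j(c_n)-j(\bar c))$ converges to the integral in (13). The projection formula is the pointwise form of (13). □

For the second-order analysis, we strengthen (A3).

**Assumption (A4).** For almost all $(x,t)$, the functions $K,f,b$ are of class $C^2$ in $u$. Their second derivatives are bounded for bounded $u$, uniformly in $(x,t)$. The targets $u_Q,u_\Omega$ are bounded.

The second variation contains $\nabla p$, so we need a multiplier estimate for this gradient too. Since $u_0$ is only continuous, we allow the bounds to grow slowly as $t\to0$.

**Lemma 3.8.** *Assume (A4). For $0<\tau<T$ and $\varphi\in W$,*

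$$
\|p\|_{L^\infty(\Omega\times(\tau,T))}\le C\tau^{-1/8},\qquad\big\||\varphi|\,|\nabla p|\big\|_{L^2(\Omega\times(\tau,T))}\le C\tau^{-1/8}\|\varphi\|_{(0,T)}.
$$

*Proof.* Let $B_n$ equal $B$ where $|B|\le n$ and zero elsewhere. System (12) with $B_n$ in place of $B$ has bounded coefficients and hence a unique solution $p^n\in W$. By Lemma 3.5, $(p^n)$ is bounded in $L^2(0,T;V)$. For $z\in W$, we have $B_nz\to Bz$ in $L^2(Q)$ by (7) and dominated convergence. Thus every weak limit point satisfies (11), and $p^n\rightharpoonup p$. It suffices to prove both estimates for $p^n$, uniformly in $n$.

(i) *One time step.* Let $I=(t_1,t_2)$ with $|I|\le t_1$, and suppose that $P=\|p^n(t_2)\|_{L^\infty(\Omega)}$ is finite. Let $\mathcal X$ be the Banach space of all $w\in L^2(I;V)$ for which

$$\|w\|_{\mathcal X}=\max_i\big(\|w_i\|_{L^\infty(Q_I)}+[\nabla w_i]_I\big)<\infty .$$

In this step, $L^\infty$-norms of vectors are maxima over the components.

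For $w\in\mathcal X$, insert $w$ for $p$ on the right-hand sides of the first two lines of (12), with $B_n$ in place of $B$. Solve the resulting scalar equations backward from $p^n(t_2)$, and call the solution $y$. Lemma 2.7(b) for the components of $\bar u$, the Cauchy–Schwarz inequality and (5) show that their data satisfy

$$[F_i,G_i]_I\le\eta_I(\|w\|_{\mathcal X}+1),\qquad\eta_I:=C\big(\eta(|I|)+|I|^{1/2}\big).$$

Lemmas 2.2 and 2.7(a) give

$$
\|y\|_{L^\infty(Q_I)}\le P+C\eta_I(\|w\|_{\mathcal X}+1),\qquad\|y\|_{\mathcal X}\le CP+C\eta_I(\|w\|_{\mathcal X}+1).
$$

For differences, the same estimates hold without $P$ and $1$. Hence $w\mapsto y$ is a contraction if $|I|$ is small. Its fixed point lies in $W(I)$ and equals $p^n$ by uniqueness. The second estimate gives $\|p^n\|_{\mathcal X}\le C(P+1)$, and the first then gives

$$1+\|p^n\|_{L^\infty(Q_I)}\le(1+C\eta_I)(1+P).$$

(ii) *Iteration.* Choose $\tau_0\in(0,T)$, independent of $n$, such that step (i) applies and $1+C\eta_I\le2^{1/8}$ whenever $|I|\le\tau_0$. Starting from the bounded final value, cross $(\tau_0,T)$ in finitely many steps. Then use the intervals $(2^{-k-1}\tau_0,2^{-k}\tau_0)$, $k\ge0$. This proves the first estimate.

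(iii) *The multiplier estimate.* Apply Lemma 2.4 to $p^n$ on $I=(\tau,T)$, with time reversed and $\delta=C\tau^{-1/8}\ge1$. For real-valued $\varphi\in C^1(\overline Q)$, put $X=\|\varphi\nabla p^n\|_{L^2(Q_I)}$. By (2) and (7),

$$
X^2\le C\delta^2\|\varphi\|_I^2+C\delta\iint_{Q_I}\varphi^2|\nabla\bar u||\nabla p^n|\le C\delta^2\|\varphi\|_I^2+C\delta\|\varphi\|_IX .
$$

Thus $X\le C\delta\|\varphi\|_{(0,T)}$. Density and Fatou's lemma extend the estimate to $W$. □

With all derivatives evaluated at $\bar u$, we define

$$
\begin{aligned}
q(z)={}&\iint_Qz\cdot D_Qz+\int_\Omega z(T)\cdot D_\Omega z(T)+\iint_Qf_{uu}[z,z]\cdot p-\iint_\Sigma b_{uu}[z,z]\cdot p\\
&-\iint_Q\big(2(K_uz)\nabla z+K_{uu}[z,z]\nabla\bar u\big):\nabla p,
\end{aligned}
$$

and we set $j''(\bar c)h^2:=\alpha_c\|h\|_{L^2(\Sigma)}^2+q(z_h)$.

**Lemma 3.9.** *Assume (A4). Then $j''(\bar c)$ is a continuous quadratic form on $L^2(\Sigma)$. In the situation of Lemma 3.6,*

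$$
j(c_n)-j(\bar c)=\rho_n\iint_\Sigma d\cdot h_n+\frac{\rho_n^2}2\big(\alpha_c\|h_n\|_{L^2(\Sigma)}^2+q(z_h)+o(1)\big).\tag{14}
$$

*Proof.* Suppose that $z\in W$ satisfies $\|z\|_{(0,s)}\le Ds^{1/4}$ for all $s\le T$. We claim that

$$
\iint_{Q_{(0,\tau)}}\Big(|z||\nabla p|\big(|\nabla z|+|z||\nabla\bar u|\big)+|p||z|^2\Big)+\iint_{\Sigma_{(0,\tau)}}|p||z|^2\le CD^2\tau^{1/8}.\tag{15}
$$

By Lemma 3.8, (2) and (7), the time interval $(s/2,s)$ contributes at most

$$Cs^{-1/8}\|z\|_{(0,T)}\|z\|_{(0,s)}\le CD^2s^{1/8}.$$

Summing over $s=2^{-k}\tau$ gives (15). The same argument applies to the associated bilinear expressions. In view of (10), $j''(\bar c)$ is well defined and continuous.

Next, subtract the state equations for $u_n$ and $\bar u$, test with $p$, and use (11) with $z=u_n-\bar u$. This gives the identity

$$
j(c_n)-j(\bar c)=\rho_n\iint_\Sigma d\cdot h_n+\frac{\rho_n^2}2\big(\alpha_c\|h_n\|_{L^2(\Sigma)}^2+q_n(z_n)\big).
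$$

Here $q_n$ is obtained from $q$ by replacing $K_u$ with $K_u^n$, replacing $K_{uu}$ with

$$K_{uu}^n=2\int_0^1(1-s)K_{uu}(\bar u+s(u_n-\bar u))\,ds,$$

and treating $f_{uu},b_{uu}$ like $K_{uu}$. These coefficients are uniformly bounded and converge a.e. to those of $q$.

It remains to show that $q_n(z_n)\to q(z_h)$. The two tracking terms converge by Lemma 3.6. By (9), (10) and (15), the parts of the other integrals over $(0,\tau)$ are $O(\tau^{1/8})$, uniformly in $n$.

On $(\tau,T)$, the adjoint state is bounded, so the terms with $f$ and $b$ converge. Lemma 3.8 also shows that $z_n\otimes\nabla p\rightharpoonup z_h\otimes\nabla p$ in $L^2(\Omega\times(\tau,T))$. In the last integral, this factor is paired with $\nabla z_n$ and $z_n\otimes\nabla\bar u$, multiplied by the coefficients above. These products converge strongly in $L^2$ by Lemma 3.6. Letting first $n\to\infty$ and then $\tau\to0$ proves (14). □

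The *critical cone* $\mathcal C(\bar c)$ consists of all $h\in L^2(\Sigma)$ such that, a.e. and for all $i$,

$$
h_i\ge0\ \text{ where }\bar c_i=c_{a,i},\qquad h_i\le0\ \text{ where }\bar c_i=c_{b,i},\qquad h_i=0\ \text{ where }d_i\ne0 .
$$

**Theorem 3.10.** *Assume (A1), (A2) and (A4), and let $\bar c\in C_{ad}$ satisfy (13). If $\bar c$ is locally optimal, then $j''(\bar c)h^2\ge0$ on $\mathcal C(\bar c)$. If $\alpha_c>0$, the following statements are equivalent.*

*(a) $j''(\bar c)h^2>0$ for all $h\in\mathcal C(\bar c)\setminus\{0\}$.*

*(b) There are $\varepsilon,\sigma>0$ such that*

$$j(c)\ge j(\bar c)+\sigma\|c-\bar c\|_{L^2(\Sigma)}^2\tag{16}$$

*for all $c\in C_{ad}$ with $\|S(c)-\bar u\|_{L^2(Q)}\le\varepsilon$.*

*(c) There are $\varepsilon,\sigma>0$ such that (16) holds for all $c\in C_{ad}$ with $\|c-\bar c\|_{L^\infty(\Sigma)}\le\varepsilon$.*

*Proof.* Suppose that (16) holds with some $\sigma\ge0$ in an $L^\infty$-neighborhood of $\bar c$. Let $h\in\mathcal C(\bar c)$ be bounded, and let $c_n$ be the pointwise projection of $\bar c+h/n$ onto $[c_a,c_b]$. Then $h_n=n(c_n-\bar c)\to h$ in $L^2(\Sigma)$ by dominated convergence, and $d\cdot h_n=0$. Thus (14) gives

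$$j''(\bar c)h^2\ge2\sigma\|h\|_{L^2(\Sigma)}^2 .$$

Truncation and continuity extend this to all of $\mathcal C(\bar c)$. This proves the necessary condition and the implication (c)⇒(a). The implication (b)⇒(c) follows from (9).

Assume now that (a) holds and (b) fails. Then there are $c_n\in C_{ad}$ with $S(c_n)\to\bar u$ in $L^2(Q)$ and

$$j(c_n)<j(\bar c)+\rho_n^2/n,\qquad\rho_n=\|c_n-\bar c\|_{L^2(\Sigma)}>0 .$$

By Theorem 3.3, every weak limit point of $(c_n)$ has the state $\bar u$. The weak formulation determines the control from the state, so $c_n\rightharpoonup\bar c$ and $S(c_n)\to\bar u$ uniformly. Since $\alpha_c>0$, it follows that $\limsup\|c_n\|_{L^2(\Sigma)}\le\|\bar c\|_{L^2(\Sigma)}$. Hence $\rho_n\to0$.

Along a subsequence, $h_n=(c_n-\bar c)/\rho_n\rightharpoonup h$, and (14) gives

$$\frac1{\rho_n}\iint_\Sigma d\cdot h_n+\frac12\big(\alpha_c+q(z_h)\big)\le o(1).$$

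The integral is nonnegative by (13). Therefore $\iint_\Sigma d\cdot h=0$ and $\alpha_c+q(z_h)\le0$.

The limit $h$ satisfies the two sign conditions of the cone, so $d_ih_i\ge0$ a.e. by (13). Consequently, $h\in\mathcal C(\bar c)$. As $\|h\|_{L^2(\Sigma)}\le1$, we have $j''(\bar c)h^2\le0$, and (a) forces $h=0$. But then $\alpha_c\le0$, a contradiction. □

For system (1), the coercivity hypothesis of [2, Theorem 3.17] implies (a), and the conclusion stated there is (c).

### 3.3 Examples

**Example 1: a nonisothermal catalyst.** Let $u_1,u_2$ be the two concentrations and $u_3$ the temperature. Let $R$ be a smooth, bounded, nonnegative rate, for instance the Arrhenius factor $e^{-1/s}$ extended by zero for $s\le0$. With nonnegative constants, put

$$
f_i=-\alpha_iu_i-\gamma_iR(u_3)u_1u_2,\quad b_i=\alpha u_i\quad(i=1,2),\qquad f_3=\gamma_3R(u_3)u_1u_2,\quad b_3=|u_3|^3u_3 .
$$

Let $c_a\ge0$ and let $u_0$ be continuous and nonnegative. The matrices $K_i(x,u)$ may jump across arbitrary measurable material regions, as long as they satisfy (A1). Then (A2) holds with $\Phi(s)=C(1+s^2)$, so Theorems 3.3 and 3.4 apply. Theorem 3.10 applies if the $K_i$ and the targets satisfy (A4).

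**Example 2: discontinuous initial values.** For constant diffusion coefficients, uniqueness also holds for bounded initial values, since $H=0$ in the proof of Theorem 3.2. This is false for $(E)$, even with smooth coefficients and no reaction.

**Theorem 3.11.** *Let $\Omega=(-1,1)$, $T=1$, $m=2$ and $f=b=c=0$. Let $u_0=(0,0)$ for $x<0$ and $u_0=(1,1)$ for $x>0$. There are positive functions $K_1,K_2\in C^\infty(\mathbb R^2)$, independent of $(x,t)$ and equal to $1$ outside a compact set, for which $(E)$ has two distinct nonnegative weak solutions.*

*Proof.* (i) *Profiles.* Put $E(\xi)=(4\pi)^{-1/2}\int_{-\infty}^\xi e^{-s^2/4}ds$. We call $U\in C^\infty(\mathbb R)$ a *profile* if it has the following properties:

- $U'>0$ and $\int_{\mathbb R}(U-E)=0$;
- $U$ is a constant multiple of $E$ near $-\infty$;
- $1-U$ is a constant multiple of $1-E$ near $+\infty$.

A profile satisfies $\int_{\mathbb R}sU'(s)\,ds=0$. Hence

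$$a_U(\xi)=-\frac1{2U'(\xi)}\int_{-\infty}^\xi sU'(s)\,ds$$

is smooth and positive, and it equals $1$ for large $|\xi|$. Since $(a_UU')'=-\xi U'/2$, the function $y=U(x/\sqrt t)$ solves $y_t=(a_U(x/\sqrt t)\,y_x)_x$.

(ii) *Two disjoint curves.* Choose a nonzero $\theta\in C_c^\infty(\mathbb R)$ with $\int\theta=0$ and $E'+\theta'>0$. Put

$$U_1=E,\qquad U_2=E+\theta,\qquad\omega=U_2\circ U_1^{-1}.$$

Choose a smooth $w>0$ that equals $E$ near $-\infty$ and $1-E$ near $+\infty$. The function $\omega'(E)=1+\theta'/E'$ is not constant. Hence there is $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=0$ and $\int\omega'(E)\psi=-\int w$. For small $\varepsilon>0$, the functions

$$\tilde U_1=U_1+\varepsilon\psi,\qquad\tilde U_2=U_2+\varepsilon(\omega'(E)\psi+w)$$

are profiles, and

$$\tilde U_2-\omega(\tilde U_1)=\varepsilon w+O(\varepsilon^2\psi^2)>0 .$$

Thus $\tilde\omega=\tilde U_2\circ\tilde U_1^{-1}$ satisfies $\tilde\omega>\omega$ on $(0,1)$.

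The functions $\ell_i=\log a_{U_i}\circ U_1^{-1}$ and $\tilde\ell_i=\log a_{\tilde U_i}\circ\tilde U_1^{-1}$ are supported in a compact subinterval of $(0,1)$. On it, $\tilde\omega-\omega\ge\mu$ for some $\mu>0$. Take $\chi\in C_c^\infty(-\mu,\mu)$ with $\chi(0)=1$, and define

$$\log K_i(u)=\ell_i(u_1)\chi(u_2-\omega(u_1))+\tilde\ell_i(u_1)\chi(u_2-\tilde\omega(u_1)),$$

extended by zero for $u_1\notin(0,1)$. With $U=(U_1,U_2)$ and $\tilde U=(\tilde U_1,\tilde U_2)$, we have $K_i(U)=a_{U_i}$ and $K_i(\tilde U)=a_{\tilde U_i}$. So $y=U(x/\sqrt t)$ and $\tilde y=\tilde U(x/\sqrt t)$ both solve the differential equations with the initial value $u_0$. Moreover,

$$\|y(t)-\tilde y(t)\|_{L^2(\Omega)}^2\ge C^{-1}\sqrt t\qquad\text{for small }t.\tag{17}$$

(iii) *The boundary condition.* The function $y$ belongs to $W$ and satisfies $|y_x|^2\le C/t$. Its boundary flux is $O(t^{-1/2}e^{-1/(4t)})$.

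For $0<s<1$, let $u^s=y$ on $(0,s]$. On $(s,1)$, let $u^s$ be the solution with zero flux and initial value $y(s)$ given by Theorem 3.3. Its components lie in $[0,1]$ by the maximum principle, and the family $(u^s)$ is bounded in $W$.

Test the equation for $z=u^s-y$ with $z$. For some $L\ge1$ independent of $s$, we obtain

$$\frac d{dt}\|z\|_{L^2(\Omega)}^2\le\frac Lt\|z\|_{L^2(\Omega)}^2+\frac Ct\,e^{-1/(2t)}\qquad\text{on }(s,1).$$

Since $z(s)=0$, this gives

$$\|z(t)\|_{L^2(\Omega)}^2\le Ct^L\int_0^tr^{-L-1}e^{-1/(2r)}\,dr\le Ct .$$

As $s\to0$, a subsequence of $(u^s)$ converges weakly in $W$ and a.e. The limit $u$ is a nonnegative weak solution of $(E)$ with $\|u(t)-y(t)\|_{L^2(\Omega)}^2\le Ct$. The same construction gives a solution $\tilde u$ with $\|\tilde u(t)-\tilde y(t)\|_{L^2(\Omega)}^2\le Ct$. By (17), $u\ne\tilde u$. □

## References

[1] H. Amann. Dynamic theory of quasilinear parabolic systems III. Global existence. *Math. Z.*, 202:219–250, 1989.

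[2] W. Barthel, C. John, and F. Tröltzsch. Optimal boundary control of a system of semilinear parabolic equations. Preprint 28-2008, Institut für Mathematik, TU Berlin, 2008.

[3] L. Bonifacius and I. Neitzel. Second order optimality conditions for optimal control of quasilinear parabolic equations. *Math. Control Relat. Fields*, 8:1–34, 2018.

[4] D. Bothe and G. Rolland. Global existence for a class of reaction-diffusion systems with mass action kinetics and concentration-dependent diffusivities. *Acta Appl. Math.*, 139:25–57, 2015.

[5] E. Casas and K. Chrysafinos. Analysis and optimal control of some quasilinear parabolic equations. *Math. Control Relat. Fields*, 8:607–623, 2018.

[6] E. Casas, K. Chrysafinos, and M. Mateos. Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114, 2026.

[7] E. Casas and F. Tröltzsch. Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.*, 22:261–279, 2012.

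[8] E. Casas and F. Tröltzsch. Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems. *Vietnam J. Math.*, 44:181–202, 2016.

[9] D. Daners. Heat kernel estimates for operators with boundary conditions. *Math. Nachr.*, 217:13–41, 2000.

[10] N. Geltner, M. Heitzinger, and A. Jüngel. Improved weak-strong uniqueness for general cross-diffusion systems. arXiv:2608.11982, 2026.

[11] J. A. Griepentrog and L. Recke. Local existence, uniqueness and smooth dependence for nonsmooth quasilinear parabolic problems. *J. Evol. Equ.*, 10:341–375, 2010.

[12] R. Griesse and S. Volkwein. A primal-dual active set strategy for optimal boundary control of a nonlinear reaction-diffusion system. *SIAM J. Control Optim.*, 44:467–494, 2005.

[13] F. Hoppe and I. Neitzel. Optimal control of quasilinear parabolic PDEs with state-constraints. *SIAM J. Control Optim.*, 60:330–354, 2022.

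[14] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, Providence, 1968.

[15] O. A. Ladyzhenskaya and N. N. Ural'tseva. *Linear and Quasilinear Elliptic Equations.* Academic Press, New York, 1968.

[16] H. Meinlschmidt and J. Rehberg. Hölder-estimates for non-autonomous parabolic problems with rough data. *Evol. Equ. Control Theory*, 5:147–184, 2016.

[17] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17:189–206, 1963.
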